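# Existence of convergent Krasnoselskii-Mann sequences for inward mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $C$ be a nonempty closed convex subset of a Hilbert space $H$ and let $T:C\to H$ be an inward non-expansive mapping with a fixed point. We ask whether the iteration $x_{n+1}=\alpha_nx_n+(1-\alpha_n)Tx_n$ admits any coefficients for which it stays in $C$ and converges weakly to a fixed point. We prove that it does, from every starting point and for a generic choice of coefficients, if every convex subset of $\partial C$ is finite-dimensional. This covers all closed convex subsets of $\mathbb R^d$ and all strictly convex sets. In contrast, every infinite-dimensional Hilbert space contains a compact convex set, with an inward contraction and a starting point, for which all choices fail. We also show that, already in $\mathbb R^3$, no deterministic rule that sees $T$ only along the iterates succeeds for all inward contractions.

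## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the nearest point projection onto $C$. Given $T:C\to H$ and $\{\alpha_n\}\subset[0,1]$, the Krasnoselskii-Mann iteration is

$$x_0\in C,\qquad x_{n+1}=\alpha_nx_n+(1-\alpha_n)Tx_n. \tag{1}$$

If $T$ is a non-expansive self-mapping with a fixed point, a theorem of Reich [1] gives weak convergence to a fixed point whenever

$$\sum_n\alpha_n(1-\alpha_n)=\infty. \tag{2}$$

For a non-self mapping, the coefficients must also keep the iterates in $C$. Colao and Marino [2] introduced the function

$$h(x):=\inf\{\lambda\ge0:\lambda x+(1-\lambda)Tx\in C\}$$

and the rule

$$\alpha_0=\max\{1/2,h(x_0)\},\qquad \alpha_{n+1}=\max\{\alpha_n,h(x_{n+1})\}. \tag{3}$$

They proved weak convergence to a fixed point when $C$ is strictly convex and $T$ is inward and non-expansive with $\operatorname{Fix}(T)\neq\emptyset$. They left open whether strict convexity is needed for (3). The method was later adapted to strict pseudocontractions [3], countable families [4] and multivalued mappings [5]. To our knowledge, these extensions keep strict convexity or put another assumption in its place.

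We are interested in a question that precedes the choice of a rule: *does the inward condition guarantee that suitable coefficients exist at all?* Inwardness allows a step from every point, but it does not obviously prevent the permitted steps from being summable along every orbit.

The classical results do not decide this. Caristi's theorem [6] gives a fixed point of an inward contraction, but no sequence of the form (1). The flow of $x'=Tx-x$ preserves $C$ [7], but its Euler polygons need not. Step lengths for which they do are known for linear systems on polyhedra [8], while for general constraints one may have to modify the scheme [9]. Stalling of particular feasible-direction methods is also well known [10], whereas our question concerns all choices of steps at once.

The answer depends on dimension.

- If every convex subset of $\partial C$ is finite-dimensional and $T$ is inward and Lipschitz, then from every starting point a generic choice of coefficients keeps (1) in $C$ and satisfies (2). Weak convergence follows when $T$ is non-expansive and has a fixed point (Theorem 1).
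- In infinite dimension, every choice may fail from a suitable starting point, even for a contraction on a compact set (Theorem 2).
- In $\mathbb R^3$, where good coefficients exist by Theorem 1, no deterministic rule based on the values of $T$ at the iterates always finds them (Theorem 3). In particular, the theorem of [2] on rule (3) does not extend to all closed convex sets.

The main difficulty is that an orbit may be confined to a face of $C$ on which $T$ is not inward. We handle it by working on a piece of the reachable set of maximal dimension. This idea comes from Krener's argument in control theory [11]. Since $T$ is only Lipschitz, we use normal currents in place of submanifolds.

## 2 Main result

**Definition 1** A mapping $T:C\to H$ is *inward* if $Tx\in I_C(x):=\{x+c(u-x):c\ge1,\ u\in C\}$ for all $x\in C$. Equivalently, for each $x\in C$ there is $t>0$ with $x+t(Tx-x)\in C$.

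**Definition 2** The set $C$ has *finite-dimensional boundary faces* if every convex subset of $\partial C$ lies in a finite-dimensional affine subspace.

Finite-dimensional sets and strictly convex sets have this property. So does the sum of a closed ball and a finite-dimensional compact convex set.

**Definition 3** A sequence $\{\alpha_n\}\subset[0,1]$ is *admissible* for $x_0$ if all the iterates (1) belong to $C$.

Let $T$ be inward and continuous. By [2, Lemma 1], we have $0\le h(x)<1$, and for $\alpha\in[0,1]$,

$$\alpha x+(1-\alpha)Tx\in C\iff\alpha\ge h(x).$$

In particular, $h$ is lower semicontinuous. For $\theta\in(0,1)$, put

$$\Gamma_\theta x:=x+\theta(1-h(x))(Tx-x)\in C.$$

Give $\Omega:=(0,1)^{\mathbb N}$ the product topology. A point $x_0\in C$ and a sequence $\{\theta_n\}\in\Omega$ determine admissible coefficients through

$$\alpha_n:=1-\theta_n(1-h(x_n)),\qquad x_{n+1}:=\Gamma_{\theta_n}x_n. \tag{4}$$

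This parametrizes all the choices $\alpha_n\in(h(x_n),1)$.

Our first lemma uses normal currents, that is, compactly supported currents $S$ such that $S$ and $\partial S$ have finite mass. We set $\partial S=0$ in dimension $0$ and write $\mathcal H^k$ for Hausdorff measure. We need the following facts from [12, 4.1.7–4.1.9, 4.1.14, 4.1.20].

- **(N1)** Normal currents remain normal under multiplication by a smooth function, Cartesian product with a compact interval, and push-forward by a locally Lipschitz map. Push-forward respects composition and commutes with $\partial$, and $\operatorname{spt}f_\#S\subset f(\operatorname{spt}S)$.
- **(N2)** If $f(t,x)=f_t(x)$ is locally Lipschitz, then $\partial f_\#([a,b]\times S)=(f_b)_\#S-(f_a)_\#S-f_\#([a,b]\times\partial S)$.
- **(N3)** A normal $k$-current whose support is $\mathcal H^k$-null is zero.

**Lemma 1** *Every nonempty set $X\subset\mathbb R^m$ contains a nonempty locally compact set $M$ with the following property. Let $f:[t_0,t_1]\times\mathbb R^m\to\mathbb R^m$ be locally Lipschitz, with each $f_t$ a bi-Lipschitz homeomorphism of $\mathbb R^m$. Let $K\subset M$ be compact, and suppose that some neighbourhood $N$ of $K$ in $M$ satisfies $f_t(N)\subset X$ for all $t$. Then*

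$$f_t(K)\subset f_{t_0}(M)\quad\text{for all }t>t_0\text{ sufficiently close to }t_0.$$

*Proof* Consider the normal currents $S$, of any dimension $k$, such that

$$\operatorname{spt}S\subset X,\qquad\mathcal H^k(\operatorname{spt}S)<\infty,\qquad\operatorname{spt}S\not\subset\operatorname{spt}\partial S. \tag{5}$$

A Dirac mass at a point of $X$ qualifies, and necessarily $k\le m$. Fix such an $S$ with $k$ maximal. The set $M:=\operatorname{spt}S\setminus\operatorname{spt}\partial S$ is nonempty and locally compact.

Given $f$, $K$ and $N$, choose a smooth compactly supported function $\chi$, equal to $1$ near $K$, with $\operatorname{spt}\chi\cap\operatorname{spt}S\subset N$. The normal current $S':=\chi S$ satisfies

$$K\subset\operatorname{spt}S'\subset N,\qquad K\cap\operatorname{spt}\partial S'=\emptyset.$$

Since $f_{t_0}$ is injective, the compact set $Z_t:=f([t_0,t]\times\operatorname{spt}\partial S')$ is disjoint from $f_t(K)$ when $t$ is close to $t_0$. Fix such a $t$ and put $P:=f_\#([t_0,t]\times S')$.

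The product of a compact interval with a set of finite $\mathcal H^k$ measure has finite $\mathcal H^{k+1}$ measure. Hence the normal $(k+1)$-current $P$ satisfies the first two conditions in (5). By the maximality of $k$ and (N2),

$$\operatorname{spt}P\subset\operatorname{spt}\partial P\subset f_t(\operatorname{spt}S')\cup f_{t_0}(\operatorname{spt}S')\cup Z_t.$$

The first two sets in this union are $\mathcal H^{k+1}$-null. Applying (N3) to $\zeta P$, for smooth $\zeta$ supported off $Z_t$, shows that $P$ vanishes off $Z_t$. By (N2) again, $(f_t)_\#S'$ and $(f_{t_0})_\#S'$ agree off $Z_t$.

Since $f_t$ is bi-Lipschitz, $\operatorname{spt}(f_t)_\#S'=f_t(\operatorname{spt}S')\supset f_t(K)$. Therefore $f_t(K)\subset\operatorname{spt}(f_{t_0})_\#S'\subset f_{t_0}(M)$. □

The next lemma is the central step. Its tangency assumption concerns only the boundary points that can be approached from $X$.

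**Lemma 2** *Let $U\subset\mathbb R^m$ be open and convex, let $W:\mathbb R^m\to\mathbb R^m$ be Lipschitz with flow $\{\Phi_s\}_{s\in\mathbb R}$, and let $X\subset U$ be nonempty and relatively closed. Assume that*

*(a) if $x\in X$, $0<t<1$ and $x+tW(x)\in U$, then $x+tW(x)\in X$;*

*(b) for each $p\in\overline X\cap\partial U$ there is $t>0$ with $p+tW(p)\in\overline U$.*

*Then there is $a\in X$ such that $\Phi_s(a)\in U$ for all $s\ge0$.*

*Proof* Let $L$ be a Lipschitz constant of $W$. For $x\in U$, define the exit time

$$\omega(x):=\inf\{s\ge0:\Phi_s(x)\notin U\}\in(0,\infty].$$

This function is lower semicontinuous. Euler polygons converge uniformly to the flow on bounded time intervals, so (a) and the relative closedness of $X$ give

$$\Phi_s(x)\in X\qquad(x\in X,\ 0\le s<\omega(x)). \tag{6}$$

Let $M\subset X$ be given by Lemma 1, and suppose that $\omega(a)<\infty$ for some $a\in M$. We will derive a contradiction.

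*Step 1. Choice of a trajectory.* We use a penalization in the manner of Ekeland [13]. Take $r>0$ such that $M\cap\overline B(a,r)$ is compact, and put $b:=\omega(a)/r$. Let $z$ minimize $\omega(\cdot)+b\|\cdot-a\|$ on this set. Then $\omega_*:=\omega(z)$ is finite and positive, and $r_1:=r-\|z-a\|>0$. The set $M':=M\cap\overline B(z,r_1)$ is compact, and

$$\omega(y)\ge\omega_*-b\|y-z\|\qquad(y\in M'). \tag{7}$$

Let $0<\delta<\min\{1,\omega_*\}$ with $L\delta\le1/2$, and put $s:=\omega_*-\delta$. For $0\le t\le\delta$, define

$$g_t:=(I+tW)\circ\Phi_s,\qquad\Psi_t:=\Phi_{-s-t}\circ g_t.$$

These are bi-Lipschitz homeomorphisms of $\mathbb R^m$. We have $\Psi_0=I$, and $\Psi_t^{-1}$ has Lipschitz constant at most $\Lambda:=2e^{2L\omega_*}$.

There is a constant $\kappa$, independent of $\delta$, such that

$$\|\Psi_t(x)-\Psi_{t'}(x)\|\le\kappa\delta|t-t'|\qquad(x\in M'). \tag{8}$$

Indeed, let $t'<t$, $v=\Phi_s(x)$ and $v'=v+t'W(v)$. The two points in (8) are the images under $\Phi_{-s-t}$ of $v+tW(v)$ and $\Phi_{t-t'}(v')$. Moreover,

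$$\|\Phi_{t-t'}(v')-v-tW(v)\|\le\int_0^{t-t'}\|W(\Phi_\sigma(v'))-W(v)\|\,d\sigma\le L\beta\delta(t-t'),$$

where $\beta$ bounds $\|W\|$ on a bounded set containing all the points involved, for all $\delta$. Thus $\kappa=L\beta e^{L\omega_*}$ will do.

*Step 2. A long Euler step stays in $U$.* Put $c:=1/(5b)$, and take $\delta$ so small that also $c\delta\le r_1$ and $\Lambda\kappa\delta\le c$. Consider the decreasing compact sets

$$K_t:=M\cap\overline B(z,c(\delta-t)),\qquad0\le t\le\tfrac34\delta.$$

By (7) and (8),

$$\omega>s+\tfrac34\delta\ \text{ on }K_0,\qquad\Psi_t(K_t)\subset\overline B(z,c\delta). \tag{9}$$

Let $J$ be the set of $t\in[0,\frac34\delta]$ for which $\Psi_t(K_t)\subset M$. By (9), this is equivalent to $\Psi_t(K_t)\subset K_0$.

Clearly $0\in J$. Also $t_0:=\sup J$ belongs to $J$, because $K_0$ is compact and $K_{t_0}\subset K_t$ for $t\le t_0$. Hence (9) gives

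$$g_{t_0}(K_{t_0})=\Phi_{s+t_0}(\Psi_{t_0}(K_{t_0}))\subset U. \tag{10}$$

Suppose that $t_0<\frac34\delta$. By (9), (10), compactness and the lower semicontinuity of $\omega$, there are $t_1\in(t_0,\frac34\delta]$ and a neighbourhood $N$ of $K_{t_0}$ in $M$ such that

$$\omega(x)>s,\qquad g_t(x)\in U,\qquad\omega(g_t(x))>t_1-t_0$$

for all $x\in N$ and $t\in[t_0,t_1]$. By (6) and (a), the maps

$$f_t:=\Phi_{t_1-t}\circ g_t=\Phi_{s+t_1}\circ\Psi_t$$

send $N$ into $X$. Lemma 1 now gives $\Psi_t(K_{t_0})\subset\Psi_{t_0}(M)$ for $t$ slightly larger than $t_0$.

For such a $t$ and $x\in K_t$, write $\Psi_t(x)=\Psi_{t_0}(x')$ with $x'\in M$. By (8),

$$\|x'-x\|\le\Lambda\|\Psi_t(x)-\Psi_{t_0}(x)\|\le c(t-t_0).$$

Thus $x'\in K_{t_0}$, and so $\Psi_t(x)=\Psi_{t_0}(x')\in M$. This shows that $t\in J$, which is impossible.

Consequently $t_0=\frac34\delta$. Writing $\gamma(\sigma):=\Phi_\sigma(z)$ and applying (10) to $z$, we obtain

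$$\gamma(\omega_*-\delta)+\tfrac34\delta\,W(\gamma(\omega_*-\delta))\in U\quad\text{for all small }\delta>0. \tag{11}$$

*Step 3. Contradiction at the exit point.* By (6), the point $p:=\gamma(\omega_*)$ belongs to $\overline X\cap\partial U$. Choose an affine function $\phi$ that is positive on $U$ and vanishes at $p$. Put $\eta(\delta):=\phi(\gamma(\omega_*-\delta))$.

Then $\eta(0)=0$, and $\eta'(0)\le0$ by (b). Since $\eta'$ is locally Lipschitz, it follows that $0<\eta(\delta)=O(\delta^2)$ as $\delta\downarrow0$.

On the other hand, (11) gives $\eta(\delta)-\frac34\delta\eta'(\delta)>0$. Hence the positive function $\delta^{-4/3}\eta(\delta)$ is decreasing for small $\delta>0$, and it cannot tend to $0$ as $\delta\downarrow0$. This contradiction proves that $\omega=\infty$ on $M$. □

We now return to scheme (4).

**Lemma 3** *Let $C$ have finite-dimensional boundary faces and let $T:C\to H$ be inward and Lipschitz. Let $B\subset C$ be a nonempty set such that, for every $x\in B$, the set $\{\theta:\Gamma_\theta x\in B\}$ is dense in $(0,1)$. Then there is $x_0\in B$ for which all the sets*

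$$O_k:=\Big\{\{\theta_n\}\in\Omega:\sum_n\alpha_n(1-\alpha_n)>k\Big\},\qquad k\in\mathbb N,$$

*defined through (4), are open and dense in $\Omega$.*

*Proof* *Step 1. Reduction to one face.* We first find a closed affine subspace $A$ and a convex set $U$, open in $A$, such that

$$\overline U=C\cap A,\qquad B\cap U\ne\emptyset,\qquad T(B\cap U)\subset A. \tag{12}$$

If $B$ meets the interior $\mathring C$, take $A=H$ and $U=\mathring C$. Otherwise, for $x\in B$ consider the smallest face of $C$ containing $x$,

$$F(x):=\{y\in C:x+\varepsilon(x-y)\in C\text{ for some }\varepsilon>0\}.$$

It is a convex subset of $\partial C$, hence finite-dimensional. We use the standard facts that $F(x)=C\cap\operatorname{aff}F(x)$, and that the relative interior of $F(x)$ consists of the points $y$ with $F(y)=F(x)$.

The union of an infinite strictly increasing chain of such faces would be an infinite-dimensional convex subset of $\partial C$. Therefore $\{F(x):x\in B\}$ has a maximal element $F$. Let $A$ be its affine hull and $U$ its relative interior.

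For $x\in B\cap U$, choose $\theta$ with $x':=\Gamma_\theta x\in B$. Since $\theta<1$, we have $x\in F(x')$. Thus $F\subset F(x')$, and equality holds by maximality. So $x'\in A$. As $x'-x$ is a positive multiple of $Tx-x$, we get $Tx\in A$, which proves (12).

In both cases, put $X:=U\cap\overline{B\cap U}$. By continuity, $T(\overline X)\subset A$. For $x\in X$ and $\lambda\in(h(x),1]$, the point $\lambda x+(1-\lambda)Tx$ belongs to $U$. Since $U$ is open in $A$, this shows that $h|_X$ is upper semicontinuous, and hence continuous.

Thus $(\theta,x)\mapsto\Gamma_\theta x$ is continuous from $(0,1)\times X$ to $U$. By the hypothesis on $B$, it takes values in $X$. For a starting point in $X$, the partial sums in (2) are therefore continuous on $\Omega$, and each $O_k$ is open.

*Step 2. Density.* It suffices to show that, from every $x\in X$, some finite string of steps (4) has $\sum\alpha_n(1-\alpha_n)>1$. Any initial string can then be continued by $k+1$ such strings.

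Let $R$ consist of $x$ and all points reached from $x$ by finitely many steps (4). Put $X':=U\cap\overline R\subset X$. By continuity, $X'$ is invariant under every $\Gamma_\theta$. Define a Lipschitz vector field on $A$ by

$$W(y):=\Pi(TP_Cy-P_Cy),$$

where $\Pi$ is the orthogonal projection onto the linear subspace parallel to $A$. On $\overline X$ we have $W=T-I$.

If $y\in X'$, $0<t<1$ and $y+tW(y)\in U$, then $t<1-h(y)$, because $U$ is open in $A$. So $y+tW(y)$ is obtained by a step (4) with coefficient $1-t$, and it belongs to $X'$.

We claim that the trajectory of $W$ from some $a\in X'$ stays in $U$ for all positive times.

Suppose first that $A$ is the affine hull of the face $F$. We have just checked hypothesis (a) of Lemma 2 for $X'$. Hypothesis (b) follows from inwardness, since $T(\overline X)\subset A$ and $C\cap A=\overline U$. So Lemma 2 applies in $A$.

Suppose instead that $U=\mathring C$. By Brezis's theorem [7], a closed set is forward invariant under a Lipschitz field $W$ if $d(y+tW(y),C)=o(t)$ as $t\downarrow0$ at each of its points. Hence $\Phi_s(C)\subset C$ for $s\ge0$. Since $\Phi_s$ is a homeomorphism of $H$, it maps $\mathring C$ into $\mathring C$. This proves the claim.

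By continuous dependence, the trajectory from some point $a'\in R$ stays in $U$ during $[0,3]$. For a large integer $\ell\ge6$, the Euler polygon from $a'$ with $\ell$ steps of length $3/\ell$ also stays in $U$. Its steps are of the form (4), and they contribute $3(1-3/\ell)>1$ to the sum.

Hence any $x_0\in B\cap U$ has the required property. □

We can now prove the existence theorem. A subset of $\Omega$ is called residual if it contains a dense $G_\delta$ set.

**Theorem 1** *Let $C$ be a nonempty closed convex subset of a Hilbert space $H$, with finite-dimensional boundary faces. Let $T:C\to H$ be inward and Lipschitz. Then, for every $x_0\in C$, the set $\Delta(x_0)$ of sequences $\{\theta_n\}$ for which the admissible coefficients (4) satisfy (2) is residual in $\Omega$.*

*If, moreover, $T$ is non-expansive and $\operatorname{Fix}(T)\ne\emptyset$, then for every $\{\theta_n\}\in\Delta(x_0)$ the iterates converge weakly to a fixed point of $T$.*

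*Proof* The function $h$ is Borel. By induction, $x_n$ is a Borel function of $\{\theta_j\}$ with values in a compact set depending on $n$ and $x_0$. Thus $\Delta(x_0)$ is Borel.

Removing finitely many steps does not affect (2). Hence the section of $\Delta(x_0)$ over $(\theta_0,\dots,\theta_{n-1})$ is $\Delta(x_n)$. We use the Kuratowski-Ulam theorem [14, Theorem 8.41]: a Borel subset of a product of two Polish spaces is meagre if and only if its sections are meagre over a residual set of first coordinates.

Let $B:=\{x\in C:\Delta(x)\text{ is meagre}\}$. If $x\in B$, then $\Gamma_\theta x\in B$ for a residual set of $\theta\in(0,1)$. If $B$ were nonempty, Lemma 3 would therefore give $x\in B$ for which $\Delta(x)=\bigcap_kO_k$ is a dense $G_\delta$ set. This contradicts Baire's theorem, so $B=\emptyset$.

Suppose now that $\Delta(x_0)$ is not residual. Since it has the Baire property, it is meagre in some nonempty basic open set $I_0\times\dots\times I_{n-1}\times\Omega$. One of its sections $\Delta(x_n)$ is then meagre, contrary to $B=\emptyset$.

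For the last assertion, observe that $\{x_n\}$ is also a Krasnoselskii-Mann sequence of the non-expansive self-mapping $TP_C$ of $H$. By Reich's theorem, it converges weakly to a fixed point $p$ of $TP_C$. Since $C$ is weakly closed, $p\in C$, and so $Tp=p$. □

**Remark 1** Under the hypotheses of Theorem 1, coefficients satisfying (2) can be found by a search with backtracking. Given $x\in C$, apply Lemma 3 to the set of points reached from $x$ using rational parameters $\theta_n$. It follows that some finite rational string, started at $x$, has $\sum\alpha_n(1-\alpha_n)>1$.

One can enumerate the finite rational strings until such a string is found, and then repeat from its endpoint. Each search terminates and uses only evaluations of $T$ and $h$. We claim no bound on its cost.

**Remark 2** Theorem 1 fails if we only assume the weakly inward condition $Tx\in\overline{I_C(x)}$. Take $C=\{(s,y)\in\mathbb R^2:y\ge s^2\}$ and $T(s,y)=(s/2,0)$. At each boundary point other than the origin, $Tx-x$ is a nonzero tangent vector to the parabola. Thus $T$ is weakly inward, but no step from such a point is possible.

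We turn to the negative results. Both use the following way of constructing an inward mapping from one that is inward only on a subset.

**Lemma 4** *Let $D$ be a closed convex subset of a Hilbert space $H_0$, and let $E\subset D$ be nonempty and closed. Let $\lambda>0$, and let $G:H_0\to H_0$ be $\lambda$-Lipschitz, with*

$$d(Gu,D)\le\lambda\quad(u\in H_0),\qquad Gu\in I_D(u)\quad(u\in E).$$

*Define*

$$\widehat D:=\{(u,z)\in H_0\times\mathbb R:z\ge d(u,D)^2\},\qquad T(u,z):=(Gu,\,3\lambda\,d(u,E)).$$

*Then $T$ is $4\lambda$-Lipschitz. It is inward on $\widehat D\cap Q$ for every closed convex set $Q$ with $T(Q)\subset Q$.*

*Proof* The Lipschitz constant is at most $\sqrt{10}\,\lambda$. Since $Q$ is convex and invariant, it suffices to prove inwardness on $\widehat D$.

This is clear when $z>d(u,D)^2$, so suppose that $z=d(u,D)^2$. If $u\in E$, then $z=0$ and we use the hypothesis on $G$.

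If $u\notin E$, put $\nu:=u-P_Du$, so that $z=\|\nu\|^2$ and $\|\nu\|\le d(u,E)$. The characterization of the projection gives

$$\langle\nu,Gu-u\rangle\le\lambda\|\nu\|-\|\nu\|^2.$$

The derivative of $z-d(u,D)^2$ in the direction $T(u,z)-(u,z)$ is therefore

$$3\lambda\,d(u,E)-\|\nu\|^2-2\langle\nu,Gu-u\rangle\ge\lambda\,d(u,E)>0.$$

Hence a short step in that direction stays in $\widehat D$. □

For $u\in E$, a step (1) from $(u,0)$ gives $(u',0)$, where $u'=\alpha u+(1-\alpha)Gu$. This point lies in $\widehat D$ exactly when $u'\in D$.

In both applications, $u=(s,y)$ with $s$ real, and $G(s,y)=(0,-g(s))$ with $g(0)=0$. For $s>0$, put $\rho=\rho(s):=2-1/s$. Primes will denote values after one step. If $\alpha>0$, then

$$s'=\alpha s,\qquad\frac{y'}{s'}=\frac ys-(\rho-\rho')g(s). \tag{13}$$

The point $(0,0,3\lambda\,d(0,E))$ is the unique fixed point of $T$ when $4\lambda<1$, and it will belong to $\widehat D\cap Q$.

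Suppose that a bounded orbit has $s_0=1$ and $s_n>1/2$ for all $n$. Then $\prod_n\alpha_n\ge1/2$, so $\sum_n(1-\alpha_n)\le\log2$. The orbit therefore converges strongly. Its limit has first coordinate at least $1/2$, and is not a fixed point.

**Theorem 2** *Let $H$ be an infinite-dimensional Hilbert space and let $q\in(0,1)$. There are a compact convex set $C\subset H$, an inward $q$-contraction $T:C\to H$ with a fixed point, and $x_0\in C$ with the following property. For every admissible sequence $\{\alpha_n\}$, we have $\sum_n(1-\alpha_n)\le\log2$, and the iterates (1) converge strongly to a point that is not fixed.*

*Proof* By an isometric embedding, it suffices to work in $H_0\times\mathbb R$ with $H_0=\mathbb R\times\ell^2$. Put

$$\lambda:=q/8,\qquad a_j:=(4/5)^j\quad(j\ge-1),\qquad D:=\{(s,y):y_j\ge0\text{ for all }j\ge0\}.$$

For $j\ge0$, choose a Lipschitz function $b_j:\mathbb R\to[0,1]$ such that

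- $b_j(s)=1$ if $s>0$ and $a_{j+1}\le\rho(s)\le a_j$;
- $b_j(s)=0$ unless $s>0$ and $a_{j+2}<\rho(s)<a_{j-1}$.

Choose $c_j>0$ with $\sum_jc_j^2(1+\operatorname{Lip}(b_j)^2)\le\lambda^2$, and set $g(s):=(c_jb_j(s))_{j\ge0}$. Then $G(s,y)=(0,-g(s))$ is $\lambda$-Lipschitz and $\|Gu\|\le\lambda$. In the coordinates $w_j:=y_j/(c_js)$, formula (13) reads

$$w_j'=w_j-(\rho-\rho')b_j(s). \tag{14}$$

Let $E$ be the closed set of points $(s,y)\in D$ such that $1/2\le s\le1$ and

$$a_{j+2}-(a_{j-1}-\rho)^+\le w_j\le a_{j+2}\qquad(j\ge0). \tag{15}$$

It contains $u_0:=(1,(c_ja_{j+2})_{j\ge0})$.

Let $u\in E$. At most three indices satisfy $b_j(s)>0$, and for each of them (15) gives

$$w_j>2a_{j+2}-a_{j-1}=\big(2(4/5)^3-1\big)a_{j-1}>0.$$

The remaining $\ell^2$-coordinates of $Gu$ vanish. A short step from $u$ towards $Gu$ therefore stays in $D$, so Lemma 4 applies.

Take the compact convex set

$$Q:=[0,1]\times\prod_{j\ge0}[-c_j,c_j]\times[0,1].$$

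For $(u,z)\in Q$ we have $3\lambda\,d(u,E)\le3\lambda\|u-u_0\|\le1$. Hence $T(Q)\subset Q$. Set $C:=\widehat D\cap Q$ and $x_0:=(u_0,0)$.

It remains to show that, if $u\in E$ has $s>1/2$ and $u'\in D$, then $u'\in E$ and $s'>1/2$. Choose $j\ge0$ with $a_{j+1}\le\rho\le a_j$. Since $b_j(s)=1$, we have $Gu\notin D$, so $\alpha>0$. By (14) and (15),

$$0\le w_j'\le a_{j+2}-\rho+\rho'.$$

Thus $\rho'\ge a_{j+1}-a_{j+2}>0$, that is, $s'>1/2$.

The upper bounds in (15) persist because no $w_i$ increases. If $b_i(s)=0$, then $w_i$ is unchanged, while its lower bound does not increase. If $b_i(s)>0$, then $\rho<a_{i-1}$, and the lower bound decreases by $\rho-\rho'$, which is at least the decrease of $w_i$. Hence $u'\in E$.

By induction, every admissible orbit from $x_0$ has $s_n>1/2$ for all $n$, and the conclusion follows. □

Theorems 1 and 2 show that the question in the Introduction has a positive answer for all $C$, $T$ and $x_0$ in $H$ if and only if $\dim H<\infty$.

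The search in Remark 1 evaluates $T$ at trial points that it later discards. We show next that this cannot be avoided by a deterministic method. By a *rule* we mean any function that selects $\alpha_n\in[0,1]$ from $C$ and the list $x_0,Tx_0,\dots,x_n,Tx_n$. In particular, (3) is a rule. The proof uses a resisting oracle, in the sense of [15].

**Theorem 3** *For each $q\in(0,1)$ there are a compact convex set $C\subset\mathbb R^3$ and $x_0\in C$ with the following property. For every rule, there is an inward $q$-contraction $T:C\to\mathbb R^3$ with a fixed point for which the iterates generated by the rule either leave $C$ or converge to a point that is not fixed.*

*Proof* Put $\lambda:=q/8$ and $c:=\lambda/28$. Define the convex function $\varphi$ by $\varphi(s)=0$ for $s\le1/2$ and $\varphi(s)=(2s-1)^2/s$ for $s\ge1/2$. Let

$$D:=\{(s,y)\in\mathbb R^2:y\ge c\varphi(s)\},\qquad Q:=[0,1]\times[-1,1]\times[0,1].$$

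Set $C:=\widehat D\cap Q$, $u_0:=(1,c)$ and $x_0:=(u_0,0)$. For $s>0$, write $w:=y/(cs)$. Then $(s,y)\in D$ if and only if $w\ge(\rho^+)^2$.

We specify the values of $T$ as the rule asks for them. Suppose that $x_n=(u_n,0)$ and that $u_n$ satisfies

$$0<\rho\le1,\qquad\rho^2\le w\le\tfrac43\rho^2, \tag{16}$$

as $u_0$ does. Declare that $Tx_n=(0,-c\psi_n,0)$, where $\psi_n$ is the value at $u_n$ of

$$\psi:=\frac{3w}{\rho}-\frac43\rho\in\Big[\frac53\rho,\frac83\rho\Big]. \tag{17}$$

If the rule's next point is outside $C$, stop the construction. This happens, in particular, if $\alpha_n=0$.

By (13), for $\alpha_n>0$ the next point lies on the line $w'=w-(\rho-\rho')\psi$. This line passes through $(\frac23\rho,\frac49\rho^2)$, where its slope exceeds that of the parabola $w'=(\rho')^2$. The next point therefore belongs to $D$ exactly when $\frac23\rho\le\rho'\le\rho$.

On this interval, $w'$ is non-decreasing as a function of $w$. When $w=\frac43\rho^2$, the line is tangent to the parabola $w'=\frac43(\rho')^2$. Hence $w'\le\frac43(\rho')^2$ in all cases, and (16) is preserved.

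Moreover,

$$\psi-\psi'=(\rho-\rho')\Big(\frac{3\psi}{\rho}-\frac{3w'}{\rho\rho'}-\frac43\Big),$$

with $3\psi/\rho\in[5,8]$ and $3w'/(\rho\rho')\in[0,4]$. Consequently,

$$|\psi_n-\psi_{n+1}|\le7(\rho_n-\rho_{n+1})\le28(s_n-s_{n+1}).$$

The sequence $\{s_n\}$ is non-increasing and lies in $(1/2,1]$. Thus the assignments $s_n\mapsto c\psi_n$ and $0\mapsto0$ extend to a $\lambda$-Lipschitz function $g:\mathbb R\to[0,3c]$. Put $G(s,y):=(0,-g(s))$, so that $d(Gu,D)\le3c\le\lambda$.

Let $E$ be the closure of the finite or infinite set of points $u_n\in D$ just constructed. At a point of $E$ with $\rho>0$, relation (16) holds by continuity, and $g(s)/c$ is given by (17). The description of the permitted steps shows that $Gu\in I_D(u)$ there. At a point of $E$ with $\rho=0$, continuity and (17) give $g(s)=0$, so $Gu=0\in D$.

Lemma 4 therefore applies. We have $T(Q)\subset Q$, since $3\lambda\|u-u_0\|\le3\sqrt5\lambda<1$ for $(u,z)\in Q$. The resulting inward contraction agrees with every declared value, so the rule generates exactly the sequence constructed above. Either this sequence leaves $C$, or $s_n>1/2$ for all $n$. □

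**Remark 3** Rule (3) never leaves $C$. By Theorem 3, it can thus converge to a non-fixed point of an inward contraction on a compact convex subset of $\mathbb R^3$, with arbitrarily small contraction constant. For the same mapping and starting point, Theorem 1 shows that a generic choice of coefficients converges to the fixed point.

Two problems are left open by these results.

**Question 1** Theorem 2 exhibits a starting point from which all admissible choices fail. For an inward non-expansive mapping with a fixed point, on an arbitrary closed convex set, must the starting points that admit a successful choice be dense?

**Question 2** Lemma 2 is not quantitative. For semialgebraic $C$ and $T$ in $\mathbb R^d$, can the length of the search in Remark 1 be bounded effectively in terms of the data?
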